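# Blind Separation of Uniformly Distributed Source Signals: A Short Proof of the $O(1/T^2)$ Rate

Claude

*Autonomous unpublished manuscript*

A short, elementary proof is given for the theorem of Basak and Amari that a rotated hypercube containing $T$ observations recovers uniformly distributed sources with mean squared error $O(1/T^2)$. Each row of the estimate is tested on a single observation, and a union bound shows that a suitable observation is present. The proof uses no volume expansion and no outside theorem. It covers every sample size and every enclosing rotation, whether or not that rotation is assumed to be near the true one. A refinement shows that, for $n$ sources, the optimal order of the error is $n^3/T^2$.

## 1 Introduction

In blind separation (Jutten & Hérault, 1991; Comon, 1994), independent signals are to be recovered from unknown linear mixtures of them. For smooth source densities, the squared error after $T$ observations is typically of order $1/T$. A uniform density has sharp edges, which carry much more information. For uniform sources and orthogonal mixing, Basak and Amari (1999, theorem 1) state the rate $O(1/T^2)$ for a "hypothetical estimator," which rotates a hypercube until it contains all observations.

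Several approaches bear on this result. Basak and Amari expand the volume common to two nearby hypercubes, turn it into an approximate density for the estimator, and integrate that density. Their argument assumes that the estimate is already near the truth, and it drops the remainders. Jia, Kothari, and Vempala (2023, lemma 4.5) estimate a related volume by log-concavity, as part of a robust algorithm for learning a cube. A volume estimate concerns one fixed candidate, so a further argument is needed to control all candidates at once. Brunel (2013) does this for polytopes with a grid and obtains a volume error of $O(\log T/T)$. Rates without the logarithm for densities with jumps belong to the theory of likelihood ratio processes (Ibragimov & Has'minskii, 1981).

In a different approach, bounded sources are separated through the range of the outputs (Pham, 2000; Vrins, Lee, & Verleysen, 2007). Recovery is exact if the sample contains the vertices of the hypercube (Erdogan, 2013), or if its convex hull contains the inscribed ball and meets a tangency condition (Tatli & Erdogan, 2021). A uniform sample satisfies these conditions with probability zero.

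We borrow from the second approach the idea of testing a row on a source vector with the same signs. The additional observation is that this vector need not approach a vertex. One coordinate must be within $O(r)$ of its extreme value, while the others need only have magnitude $3/4$. Such vectors occur with probability proportional to $r$, and they bound the error by $O(r)$. A family of boxes whose number does not depend on $T$ serves all rotations at once. The volume computation, the localization, and the discretization of the rotations are therefore all unnecessary.

Section 3 contains the entire proof of the theorem. Section 4 and the appendixes treat the separate question of the best dependence on $n$.

## 2 Separation by an Enclosing Hypercube

Let $n\ge2$, and let $s(1),\dots,s(T)$ be independent and uniform on $[-1,1]^n$. The observations are $x(t)=As(t)$, where $A$ is an unknown orthogonal matrix. An orthogonal matrix $W$ produces the outputs

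$$y(t)=Wx(t)=Cs(t),\qquad C=WA. \tag{2.1}$$

A prime denotes transposition, $\langle\cdot\rangle$ expectation, $\|\cdot\|$ the Euclidean norm, and $e_i$ the $i$th coordinate vector.

**2.1 Error Measure.** The order and signs of the sources cannot be identified. The error is therefore

$$d(W,A)=\min_P\|WA-P\|_F=\min_P\|W-PA^{-1}\|_F, \tag{2.2}$$

where $P$ ranges over the signed permutation matrices. Orthogonal matrices have Frobenius norm $\sqrt n$, so $d\le2\sqrt n$.

For a minimizing $P$, put $V=P'WA-I$ and $m=n(n-1)/2$. Near $A^{-1}$, the error $d$ is the norm of the deviation $\delta W=W-A^{-1}$ used by Basak and Amari, and $V$ agrees to first order with their antisymmetric coordinate. Since

$$\sum_{i<j}V_{ij}^2\le\Big(\sum_{i<j}|V_{ij}|\Big)^2\le m\,d^2, \tag{2.3}$$

a rate for $\langle d^2\rangle$ gives the same rate for each of the second moments they consider.

## 3 Analysis of the Rate of Convergence

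**Assumption.** The hypothetical estimator is any orthogonal matrix $W$ whose outputs satisfy

$$|y_i(t)|\le1\qquad\text{for all } i\le n,\ t\le T. \tag{3.1}$$

Such a matrix exists, since $A^{-1}$ is one. Let $\Delta_T$ be the largest value of $d(W,A)$ among all of them. By compactness, $\Delta_T$ is an upper semicontinuous, hence measurable, function of the sample.

**Theorem 1.** *The hypothetical estimator has mean squared error $O(1/T^2)$, however it is chosen. That is, there is a constant $K_n$ such that $\langle\Delta_T^2\rangle\le K_n/T^2$ for all $A$ and all $T\ge1$.*

**Proof.** Fix $0<r\le1/2$. For an index $i$ and signs $\sigma\in\{-1,1\}^n$, consider the box

$$B(i,\sigma)=\Big\{s\in[-1,1]^n:\ \sigma_is_i\ge1-\tfrac r4,\quad \sigma_js_j\ge\tfrac34\ \text{ for } j\ne i\Big\}. \tag{3.2}$$

There are $n2^n$ boxes, each of probability $r/8^n$. Except with probability at most $n2^n\exp(-Tr/8^n)$, every box therefore contains some $s(t)$. Suppose that this happens.

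Let $W$ satisfy equation 3.1, and let $u'$ be a row of $C=WA$. Let $a=|u_i|$ be its largest entry in magnitude, and put $b=\sum_{j\ne i}|u_j|$. Since $1=\|u\|^2\le a^2+ab\le(a+b/2)^2$, we have

$$a+b/2\ge1. \tag{3.3}$$

Choose $\sigma$ with $\sigma_ju_j=|u_j|$ for all $j$, and take $s(t)\in B(i,\sigma)$. Equations 3.1 to 3.3 and $a\le1$ give

$$1\ \ge\ u's(t)\ \ge\ \Big(1-\frac r4\Big)a+\frac34\,b\ \ge\ 1+\frac{b-r}{4}. \tag{3.4}$$

Thus $b\le r$, and equation 3.3 gives $1-a\le r/2$. Hence $\|u-\sigma_ie_i\|\le3r/2$.

Two rows cannot have the same index $i$, because $a\ge3/4$ and the columns of $C$ are unit vectors. The vectors $\sigma_ie_i$ therefore form a signed permutation matrix, and $d(W,A)\le\frac32r\sqrt n$. In particular,

$$\operatorname{Prob}\{\Delta_T>4r\sqrt n\}\le n2^n\exp(-Tr/8^n). \tag{3.5}$$

This also holds for $r>1/2$, because $\Delta_T\le2\sqrt n$. Consequently,

$$\langle\Delta_T^2\rangle=16n\int_0^\infty2r\operatorname{Prob}\{\Delta_T>4r\sqrt n\}\,dr\le\frac{32\,n^2\,128^n}{T^2}.\qquad\blacksquare \tag{3.6}$$

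Note that equation 3.5 also gives $\langle\Delta_T^k\rangle=O(1/T^k)$ for every $k>0$.

## 4 Separation of Many Sources

Like the original theorem, theorem 1 concerns the rate for fixed $n$. Its constant is large because a box prescribes $n$ signs. If the other coordinates are grouped into four blocks, the same two inequalities give the optimal dependence on $n$.

**Theorem 2.** *There are absolute constants $K,c>0$ with the following properties.*

*(a) For all $n\ge2$, all $A$, and all $T\ge1$, we have $\langle\Delta_T^2\rangle\le Kn^3/T^2$.*

*(b) If $T\ge n^{3/2}$ and $A$ is uniformly distributed on $SO(n)$, every estimator $W$ with orthogonal values satisfies $\langle d(W,A)^2\rangle\ge cn^3/T^2$.*

The two parts are proved in appendixes A and B.

In the course of their derivation, Basak and Amari reach the value $8m/T^2$ for the mean of $(\sum_{i<j}|V_{ij}|)^2$ (their equation 3.27). This constant is not part of their theorem, and it cannot hold for all $n$. Orthogonality gives $V+V'=-V'V$. Thus $V$ is within Frobenius distance $d^2$ of the antisymmetric matrix with the same entries above the diagonal, and

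$$d\le\sqrt2\sum_{i<j}|V_{ij}|+d^2. \tag{4.1}$$

For any choice of the hypothetical estimator, $\langle d^4\rangle=O(1/T^4)$ uniformly in $A$. With $A$ uniform on $SO(n)$, theorem 2b and the triangle inequality in $L^2$ then give

$$\liminf_{T\to\infty}\ T^2\Big\langle\Big(\sum_{i<j}|V_{ij}|\Big)^2\Big\rangle\ge\frac{cn^3}{2}, \tag{4.2}$$

which exceeds $8m$ for large $n$.

## 5 Conclusions

The $O(1/T^2)$ rate follows from one norm inequality and the presence of an observation in each of finitely many thin boxes. The same argument proves consistency and an exponential tail bound, simultaneously for all enclosing rotations. As with the original theorem, these results concern the noiseless estimator that respects all past observations. No claim is made about the online learning rule.

## Appendix A: Upper Bound in High Dimensions

We use two standard results.

- *The Paley–Zygmund inequality.* If $X\ge0$, $0<\langle X^2\rangle<\infty$, and $0<\theta<1$, then $\operatorname{Prob}\{X\ge\theta\langle X\rangle\}\ge(1-\theta)^2\langle X\rangle^2/\langle X^2\rangle$.
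- *The $\varepsilon$-net theorem* (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989), applied to half-spaces of $\mathbb R^{n-1}$, which have VC dimension $n$. For each $p\in(0,1)$ there are $c_1,c_2>0$, depending only on $p$, such that $N$ independent points from any one distribution meet every closed half-space of probability greater than $p$, except with probability at most $\exp(c_1n-c_2N)$.

The device of applying the first result to blocks of coefficients is taken from Montgomery-Smith (1990).

Let $u$ be a unit vector. After changing its sign if necessary, let $a=u_i>0$ be its largest entry in magnitude. Distribute the other entries among four initially empty blocks, always adding the next entry to a block of smallest Euclidean norm. Each addition raises a norm by at most $a$, so the four norms never differ by more than $a$. Call the final norms $\beta_1,\dots,\beta_4$, and put $b=\sum_k\beta_k$. Then $\beta_k\le a+b/4$, and

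$$1=a^2+\sum_k\beta_k^2\le a^2+\Big(a+\frac b4\Big)b=\Big(a+\frac b2\Big)^2. \tag{A.1}$$

Thus equation 3.3 holds for this $b$ as well.

For $s$ uniform on the hypercube, let $Y_k$ be the sum of $u_js_j$ over block $k$. These four variables are independent and symmetric, with $\langle Y_k^2\rangle=\beta_k^2/3$ and $\langle Y_k^4\rangle\le3\langle Y_k^2\rangle^2$. The Paley–Zygmund inequality for $Y_k^2$ gives

$$\operatorname{Prob}\{Y_k\ge0.55\beta_k\}\ge\tfrac16\big(1-3\cdot0.55^2\big)^2>10^{-3}. \tag{A.2}$$

This is trivially true if $\beta_k=0$. For $b>0$, the half-space

$$H_u=\Big\{(s_j)_{j\ne i}:\ \sum_{j\ne i}u_js_j\ge0.55\,b\Big\} \tag{A.3}$$

therefore has probability greater than $p=10^{-12}$.

Fix $0<r\le1/2$. For each $i$, select the source vectors with $s_i(t)\ge1-r/20$. Their number $N_i$ is binomial with parameters $T$ and $r/40$. Given the selection, their other coordinates form independent uniform points of $[-1,1]^{n-1}$. For every $i$, these points meet every closed half-space of probability greater than $p$, except with total probability at most

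$$\sum_i\big\langle e^{c_1n-c_2N_i}\big\rangle=ne^{c_1n}\Big(1-\frac{(1-e^{-c_2})r}{40}\Big)^T\le e^{c_3n-c_4Tr}, \tag{A.4}$$

where $c_3,c_4>0$ are absolute constants.

Outside this exceptional event, let $u'$ be, up to sign, any row of any $C$ satisfying equation 3.1. If $b>0$, some vector selected for its index $i$ has its other coordinates in $H_u$. For that vector,

$$1\ \ge\ u's(t)\ \ge\ \Big(1-\frac r{20}\Big)a+0.55\,b\ \ge\ 1+\frac{b-r}{20}. \tag{A.5}$$

So $b\le r$ in all cases. Hence $a\ge1-r/2\ge3/4$ and $\|u-e_i\|\le(1-a)+b\le3r/2$. Assembling the rows as in section 3 gives

$$\operatorname{Prob}\{\Delta_T>4r\sqrt n\}\le\min\{1,e^{c_3n-c_4Tr}\}\qquad\text{for all } r>0. \tag{A.6}$$

Integration yields

$$\langle\Delta_T^2\rangle\le\frac{16n\,(c_3^2n^2+2c_3n+2)}{c_4^2T^2}, \tag{A.7}$$

which proves theorem 2a. $\blacksquare$

## Appendix B: Lower Bound in High Dimensions

We use Fano's inequality with a reference distribution (see Yang & Barron, 1999). Suppose that $k$ is uniform on $M\ge2$ values and that the data have law $\mu_k$. For any law $\nu$, every rule for guessing $k$ errs with probability at least

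$$1-\frac{\max_k\mathrm{KL}(\mu_k\|\nu)+\log2}{\log M}. \tag{B.1}$$

Put $\rho=n^{3/2}/(8T)\le1/8$. In the $m$-dimensional space of antisymmetric matrices, choose a maximal $(\rho/16)$-separated subset $Z_1,\dots,Z_M$ of the ball $\|Z\|_F\le\rho$. Comparing volumes gives $M\ge16^m$.

Let $A_k=\exp Z_k$. The identity $A_k-I=\int_0^1e^{\tau Z_k}Z_k\,d\tau$ gives $\|A_k-I\|_F\le\rho$. For $k\ne l$, the exponential series gives

$$\|A_k-A_l\|_F\ge(2-e^\rho)\|Z_k-Z_l\|_F\ge\rho/32. \tag{B.2}$$

Distinct signed permutation matrices $P,\tilde P$ are at least $2$ apart, so $\|PA_k'-\tilde PA_l'\|_F\ge2-2\rho$. It follows that any $W$ satisfies $d(W,A_k)<\rho/64$ for at most one $k$.

Put $\lambda=\rho/\sqrt n$, write $z_+=\max(z,0)$, and define the density

$$q(x)=\prod_{i=1}^n\frac{\exp\big(-(|x_i|-1)_+/\lambda\big)}{2(1+\lambda)}. \tag{B.3}$$

For $x=A_ks$, we have $|x_i|\le|s_i|+|\xi_i|$, where $\xi_i=\sum_{j\ne i}(A_k)_{ij}s_j$. The variable $1-|s_i|$ is uniform on $[0,1]$ and independent of $\xi_i$. Hence $\langle(|x_i|-1)_+\rangle\le\langle\xi_i^2\rangle/2$. Also, $\sum_i\langle\xi_i^2\rangle\le\rho^2/3$. The density $p_k$ of $x$ equals $2^{-n}$ on its support, so

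$$T\cdot\mathrm{KL}(p_k\|q)\le T\Big(n\lambda+\frac{\rho^2}{6\lambda}\Big)=\frac{7n^2}{48}\le m. \tag{B.4}$$

Apply equation B.1 to the $T$-fold product laws. For uniform $k$, every estimator satisfies $d(W,A_k)\ge\rho/64$ with probability at least $1-(m+\log2)/(m\log16)>1/3$. Therefore

$$\langle d(W,A_k)^2\rangle\ge\frac{n^3}{3\cdot512^2\,T^2}. \tag{B.5}$$

Finally, a uniform element of $SO(n)$ can be written as $A=RA_k$, with $R$ uniform on $SO(n)$ and independent of $k$. Given $R$, the data are equivalent to $R'x(t)=A_ks(t)$, and $d(W,A)=d(WR,A_k)$. Applying equation B.5 to $WR$ and averaging over $R$ proves theorem 2b. $\blacksquare$
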